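# A Geometric Criterion for Asymptotic Normality of Gini Correlation in Any Dimension with Applications to the K-sample Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The categorical Gini correlation measures dependence between a numerical vector and a class label. Sang and Dang proved that its estimator has a normal null limit in high dimension, assuming a finite fourth moment and two conditions on the double centered distance. We determine which distributions produce this limit. For every distribution with a finite mean, the distance variance and the largest eigenvalue of the distance kernel are shown to equal, up to absolute constant factors, explicit functionals of the spatial sign and the radius. This gives a necessary and sufficient geometric criterion for normality, for any dimension, any number of classes and any class imbalance. For log-concave data, and for linear models whose innovations have tails $o(t^{-3})$, the criterion involves only the covariance spectrum and the number of classes. The tail condition cannot be weakened. We also show that Cauchy-type tails make the studentized statistic asymptotically normal even in dimension one.

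## 1. Introduction

Dang *et al.* [4] introduced the Gini covariance and correlation between a random vector $X\in\mathbb R^p$ and a label $Y$ with $K$ levels. Let $p_k$ be the probability of level $k$ and let $X'$ be an independent copy of $X$. Write $\Delta=\mathbb E\|X-X'\|$, and write $\Delta_k$ for the same quantity within class $k$. Then
$$\mathrm{gCov}(X,Y)=\Delta-\sum_{k=1}^Kp_k\Delta_k,\qquad \mathrm{gCor}(X,Y)=\mathrm{gCov}(X,Y)/\Delta .$$
Both vanish exactly when the $K$ conditional distributions agree. They are close relatives of distance covariance [21] and of DISCO [17].

For a fixed distribution and fixed $K$, the classical null limit of the sample Gini covariance is a Gaussian quadratic form [4]. Jiménez-Gamero and Sillero-Denamiel [13] obtained a normal limit for large $K$. Sang and Dang [18] obtained one for fixed $K$ and diverging $p$, under conditions of the type used by Hall [10] and by Gao *et al.* [9].

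These conditions concern moments of the double centered distance, which can rarely be computed. Gao *et al.* [9], Gao and Shao [8] and Yan and Zhang [23] reached explicit sufficient conditions for related statistics by expanding the distance around a typical value. Their arguments need concentration of the distances and at least four moments. Han and Shen [11] gave precise expansions for Gaussian data with bounded spectrum. Huang *et al.* [12] compared high-dimensional U-statistics with Gaussian quadratic forms and noted that the latter are asymptotically normal exactly when their excess kurtosis vanishes. That criterion again depends on the unknown spectrum of the kernel.

The first aim of this paper is to find the order of the relevant spectral quantities for an arbitrary distribution. We replace the expansion by an exact splitting of the distance kernel into a radial and an angular part, both positive semidefinite. The second aim is to turn the theorem of [18] into an exact description of when normal calibration is valid. The gains are as follows.

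- **Exactness.** The criterion is necessary and sufficient, and it involves only norms and inner products. It allows $K\to\infty$ and classes of size two.
- **Optimal tails.** In linear models, the fourth moment is replaced by $t^3\mathbb P(|Z|>t)\to0$. Every innovation law with finite variance that violates this condition gives a counterexample.
- **Dependent coordinates.** All log-concave distributions are covered, with no bound on the spectrum.

We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Such constants are absolute, except that in Section 3 and its proofs they may depend on a fixed law. A kernel in $L^2(F\otimes F)$ is identified with its integral operator on $L^2(F)$. The operator and Hilbert–Schmidt norms are $\|\cdot\|_{op}$ and $\|\cdot\|_{HS}$, and $\preceq$ is the positive semidefinite order. We put $0/0=0$ and abbreviate "uniformly integrable" to UI.

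Section 2 gives the spectral estimates, the criterion and the $K$-sample test. Section 3 treats specific models, and Section 4 concludes. The proofs are in the Appendix.

## 2. Inference of Gini covariance and correlation in any dimension

### 2.1 U-estimators and projection representation

We work under independence and condition on the labels. Thus $X_1,\dots,X_n$ are i.i.d. from $F$ and are divided into $K\ge2$ classes of sizes $n_k\ge2$. Put $n_*=\min_kn_k$. Limits are taken along sequences in which $p$, $F$, $K$ and the $n_k$ may all vary.

Let $\hat\Delta$ and $\hat\Delta_k$ be the average distance over distinct pairs in the pooled sample and in class $k$. The estimators of [18] are
$$\mathrm{gCov}_n=\hat\Delta-\sum_k\frac{n_k}{n}\hat\Delta_k,\qquad \mathrm{gCor}_n=\mathrm{gCov}_n/\hat\Delta .$$
Except in Theorem 3.3, we always assume

**G0.** $F$ is not a point mass, and $\mathbb E\min(\|X\|,\|X'\|)^2<\infty$.

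A finite first moment is enough for the second requirement. Let $\Pi$ be the projection of $L^2(F)$ onto the functions with mean zero. The kernel $f(x,y)=\|x-y\|-\|x\|-\|y\|$ satisfies $|f|\le2\min(\|x\|,\|y\|)$, so the double centered distance $d=\Pi f\Pi$ is square integrable. The operator $T=-d$ is positive semidefinite. Write
$$\sigma=\|T\|_{HS}=\{\mathbb Ed^2(X,X')\}^{1/2},\qquad\lambda_1=\|T\|_{op}.$$

Set $a_{ii}=0$. For $i\ne j$, set $a_{ij}=(n_k-1)^{-1}-(n-1)^{-1}$ if both indices lie in class $k$, and $a_{ij}=-(n-1)^{-1}$ otherwise. The rows of $(a_{ij})$ sum to zero, so
$$\mathrm{gCov}_n=-\frac2n\sum_{i<j}a_{ij}d(X_i,X_j),\qquad \sigma_0^2:=\operatorname{Var}(\mathrm{gCov}_n)=\frac{2A\sigma^2}{n^2},\tag{2.1}$$
where $A=\sum_{i,j}a_{ij}^2=\sum_kn_k/(n_k-1)-n/(n-1)$.

Theorem 2.1 of [18] states that $\mathrm{gCov}_n/\sigma_0\xrightarrow{d}\mathcal N(0,1)$ for fixed $K$ and fixed class probabilities, provided that
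$$\textbf{C1: }\mathbb E\|X\|^4<\infty,\qquad\textbf{C2: }\mathbb Ed^4=o(n\sigma^4),\qquad\textbf{C3: }\operatorname{tr}T^4=o(\sigma^4).$$

### 2.2 Spatial signs and radii

Choose a spatial median, that is, a minimizer of $m\mapsto\mathbb E(\|X-m\|-\|X\|)$, and move the origin there. Let $R=\|X\|$, let $r$ be a median of $R$, and put $\rho=|R-r|$.

The spatial sign is $U=X/R$. On $\{R=0\}$ we give $U$ a constant value of norm at most one such that $\mathbb EU=0$. This is possible by the first-order condition for the median. Let $S=\mathbb EUU^\top$ be the spatial sign covariance matrix [22]. With primes referring to $X'$, define
$$g_0(X,X')=\frac{\rho\rho'}{r+R+R'},\qquad g(X,X')=\frac{|\langle X,X'\rangle|+\rho\rho'}{r+R+R'},$$
$$D=\|g\|_{HS},\qquad\beta=\sup_{t>r}\frac{\mathbb E\min(\rho,t)^2}{t},\qquad\Lambda=r\|S\|_{op}+\beta .$$

**Theorem 2.1.** *For every $p$ and every $F$ satisfying G0,*
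$$\sigma\asymp D\asymp r\|S\|_{HS}+\|g_0\|_{HS},\qquad\lambda_1\asymp\Lambda,$$
*with absolute constants.*

No symmetry, concentration or independence of coordinates is assumed. The theorem also shows that $\sigma>0$, because $D=0$ forces $X=0$ almost surely.

### 2.3 Asymptotic normality

For a kernel $f$, write $\xi_f=\mathbb E\{f^2(X,X')\mid X\}$. In the following conditions, G1 and G2 are required for every $\varepsilon>0$.

**G1.** $K^{-1}\sum_k\mathbb E[g^2\,1\{g^2>\varepsilon Kn_k^2D^2\}]=o(D^2)$.

**G2.** $K^{-1}\sum_k\mathbb E[\xi_g\,1\{\xi_g>\varepsilon Kn_kD^2\}]=o(D^2)$.

**G3.** $\Lambda^2=o(KD^2)$.

**Theorem 2.2.** *Suppose that $Kn_*\to\infty$. Then $\mathrm{gCov}_n/\sigma_0\xrightarrow{d}\mathcal N(0,1)$ if and only if G1–G3 hold.*

**Remark 2.1.** This contains the theorem of [18]. The proof shows that the pair G1–G2 is unchanged when $(g,D)$ is replaced by $(d,\sigma)$. For fixed $K$ and $n_k$ of order $n$, it therefore follows from C2 by Markov's inequality. Since $\lambda_1^4\le\operatorname{tr}T^4\le\lambda_1^2\sigma^2$, Theorem 2.1 shows that C3 is equivalent to G3 for fixed $K$.

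In the regime emphasized in [9, 18], no relation is imposed between sample size and dimension. The distributions that permit this have a simpler description.

**Theorem 2.3.** *Fix $K$ and a sequence of distributions. The convergence $\mathrm{gCov}_n/\sigma_0\xrightarrow{d}\mathcal N(0,1)$ holds for every choice of class sizes with $n_*\to\infty$ if and only if*

1. $\|S\|_{op}/\|S\|_{HS}\to0$;
2. $\langle U,U'\rangle^2/\|S\|_{HS}^2$ *is UI;*
3. $r\|S\|_{HS}>0$ *eventually, and* $\|g_0\|_{HS}=o(r\|S\|_{HS})$.

The last condition asks the data to lie in a thin shell, since
$$\frac{\mathbb E\min(\rho,r)^2}{5r}\le\|g_0\|_{HS}\le\frac{\mathbb E\rho^2}{r}.$$
For a spherical density, $S=I/p$ and the first two conditions hold as $p\to\infty$. For the spherical $t$ distribution with $\nu\ge3$ degrees of freedom, both bounds above have order $r(p^{-1}+\nu^{-1})$. The third condition then reads $\nu/\sqrt p\to\infty$. High dimension alone is therefore not enough.

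### 2.4 K-sample test

Following [18], estimate $\sigma_0^2$ by $\hat\sigma_0^2=2A\mathcal V_n^2/n^2$. Here $\mathcal V_n^2$ is the bias-corrected squared distance variance: the sum over $i\ne j$ of the squared U-centered distances [20], divided by $n(n-3)$.

**Theorem 2.4.** *Suppose that $Kn_*\to\infty$ and that G1–G2 hold. Then $\hat\sigma_0/\sigma_0\to1$ in probability. Consequently,*
$$\frac{\mathrm{gCov}_n}{\hat\sigma_0}=\frac{\hat\Delta}{\hat\sigma_0}\mathrm{gCor}_n\xrightarrow{d}\mathcal N(0,1)$$
*if and only if G3 holds.*

Under G1–G3, the test that rejects equality of the $K$ distributions when $\mathrm{gCov}_n/\hat\sigma_0$ exceeds the upper normal $\alpha$-quantile has asymptotic level $\alpha$.

## 3. Examples

### 3.1 Linear and log-concave models

Let $\Sigma\ne0$ be the covariance matrix of $X$.

**Example 1.** $X=\mu+\Gamma(Z_1,\dots,Z_q)^\top$, with $\mu$, $q$ and $\Gamma$ arbitrary. The $Z_j$ are i.i.d. copies of a fixed variable $Z$ with mean zero, variance one and
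$$t^3\,\mathbb P(|Z|>t)\to0\qquad(t\to\infty).\tag{3.1}$$

**Example 2.** $F$ is any log-concave distribution.

**Theorem 3.1.** *In either example, let $Kn_*\to\infty$. Each of $\mathrm{gCov}_n/\sigma_0$ and $\mathrm{gCov}_n/\hat\sigma_0$ converges to $\mathcal N(0,1)$ if and only if*
$$K\operatorname{tr}(\Sigma^2)/\|\Sigma\|_{op}^2\to\infty .$$

A finite third absolute moment implies (3.1). The next result shows that (3.1) is the exact requirement, even for $\Sigma=I$.

**Theorem 3.2.** *Let $X$ have $p$ i.i.d. coordinates whose fixed law has mean zero and variance one but violates (3.1). Fix $K$. There is a sequence $p\to\infty$ along which $\mathrm{gCov}_n/\sigma_0$ does not converge to $\mathcal N(0,1)$ for any class sizes with $n_*\to\infty$. The same holds for $\mathrm{gCov}_n/\hat\sigma_0$ when $n_*$ grows fast enough.*

### 3.2 Heavy tails in fixed dimension

The radial part can also produce normality by itself, if it is spread over many scales. On the line, this resembles the normal limits for heavily weighted empirical processes in [3].

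**Theorem 3.3.** *Fix $p\ge1$, $K\ge2$ and a distribution with $\mathbb P(\|X\|>t)\asymp1/t$ for large $t$. If $n\to\infty$ and $\liminf n_*/n>0$, then $\mathrm{gCov}_n/\hat\sigma_0\xrightarrow{d}\mathcal N(0,1)$.*

This covers two univariate Cauchy samples, for which even $\Delta$ is infinite.

## 4. Conclusions and future work

Whether the standardized Gini covariance has a normal null limit is decided by the spatial signs, the radii and the class sizes. The criterion strengthens the sufficient conditions of [18] to an equivalence. It identifies the exact tail condition in linear models and settles the log-concave case. Two questions are not answered here.

- Our limit theorems give no rate. It would be useful to bound the approximation error in terms of $g$ and $\Lambda$.
- For the studentized statistic, we prove an equivalence only under G1–G2. Theorem 3.3 shows that a full description must include distributions outside G0.

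## 5. Appendix

A formula containing $\|\cdot\|_\bullet$ holds for both the operator norm and the Hilbert–Schmidt norm. Both norms are monotone on positive semidefinite operators. They also satisfy $\|f\|_\bullet\le\|\tilde f\|_\bullet$ whenever $|f|\le\tilde f$ pointwise.

The Gram kernel of a Hilbert-valued map $\Phi$ is $[\Phi](x,y)=\langle\Phi(x),\Phi(y)\rangle$. The parallelogram law gives
$$[\Phi+\Psi]\preceq2[\Phi]+2[\Psi].\tag{5.1}$$
We write $\mathrm L(f)$ for the pair G1–G2 with $(g,D)$ replaced by $(f,\|f\|_{HS})$.

### 5.1 Lemmas

In the first lemma, the origin and the number $r\ge0$ are arbitrary. Put $R=\|x\|$ and $R'=\|y\|$, and define $\rho,\rho',g_0,g$ by the formulas of Section 2.2. Let
$$h_0=\sqrt{R^2+r^2}+\sqrt{R'^2+r^2}-\sqrt2\,r-\sqrt{R^2+R'^2},$$
$$h_a=\sqrt{R^2+R'^2}-\|x-y\|,\qquad h=h_0+h_a,\qquad h_1=\frac{\langle x,y\rangle}{\sqrt{R^2+R'^2}}.$$

**Lemma 5.1.** *These kernels are square integrable, and $T=\Pi h\Pi$. Moreover:*

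1. $h_0\succeq0$, $\;h_a\succeq h_1\succeq0$, *and* $\|h_a\|_\bullet\le2\|h_1\|_\bullet$.
2. $h_0$ *has the sign of* $(R-r)(R'-r)$. *Pointwise,* $|h_0|\asymp g_0$, $\;|h_a|\asymp|h_1|$ *and* $g\asymp|h_0|+|h_a|$.
3. *There is a Hilbert-valued map $\chi$ on $[0,\infty)$ with $\langle\chi(s),\chi(t)\rangle=st/\sqrt{s^2+t^2}$ and*
$$|\langle\chi(R)-\chi(r),\chi(R')-\chi(r)\rangle|\le\tfrac32|h_0|.$$

*Proof.* We begin with part 2. Let $c_0=\sqrt2r$, $c_1=\sqrt{R^2+r^2}$, $c_2=\sqrt{R'^2+r^2}$ and $c_3=\sqrt{R^2+R'^2}$. Rationalizing twice gives
$$h_0=\frac{(R^2-r^2)(R'^2-r^2)(c_0+c_1+c_2+c_3)}{(c_0+c_1)(c_0+c_2)(c_1+c_3)(c_2+c_3)}.$$
The first two factors in the denominator have orders $r+R$ and $r+R'$. The other three sums have order $r+R+R'$. This proves the claims about $h_0$.

Next, with $z=2\langle x,y\rangle/(R^2+R'^2)\in[-1,1]$,
$$h_a=h_1\omega,\qquad\omega=\frac{2}{1+\sqrt{1-z}}\in\Big[\frac2{1+\sqrt2},2\Big].$$
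Clearly $g\le|h_1|+g_0$. If $\max(R,R')\ge r/2$, comparing denominators gives $|h_1|\lesssim g$. Otherwise $|h_1|\le r/2$ and $g_0\ge r/8$. Part 2 follows.

Since $g\le r+2\min(R,R')$, all the kernels are square integrable. Also $h+\|x-y\|$ is a function of $x$ plus a function of $y$, so $T=\Pi h\Pi$.

For part 1, the integral representation of the square root used by Schoenberg [19] gives
$$h_0=\frac1{2\sqrt\pi}\int_0^\infty(e^{-uR^2}-e^{-ur^2})(e^{-uR'^2}-e^{-ur^2})u^{-3/2}\,du\succeq0.$$
Negative powers of $R^2+R'^2$ are positive mixtures of $e^{-uR^2}e^{-uR'^2}$, so $h_1$ and $z$ are positive semidefinite. The power series of $\omega$ in $z$ has constant term one and nonnegative coefficients with sum two. The Schur product theorem then gives $h_a\succeq h_1$.

Write $\omega(x,y)=\sum_l\psi_l(x)\psi_l(y)$, where $\sum_l\psi_l^2\le2$. Then
$$\langle f,h_af\rangle=\sum_l\langle f\psi_l,h_1(f\psi_l)\rangle\le2\|h_1\|_{op}\,\mathbb Ef^2.$$
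The Hilbert–Schmidt bound follows from $\omega\le2$.

For part 3, let $\chi(s)$ be the function $u\mapsto(\pi u)^{-1/4}se^{-us^2}$ in $L^2(0,\infty)$. Taking mixed derivatives, we find
$$\langle\chi(R)-\chi(r),\chi(R')-\chi(r)\rangle=\int_r^R\!\!\int_r^{R'}\frac{3s^2t^2\,dt\,ds}{(s^2+t^2)^{5/2}},\qquad h_0=\int_r^R\!\!\int_r^{R'}\frac{st\,dt\,ds}{(s^2+t^2)^{3/2}}.$$
The claim follows from $2st\le s^2+t^2$. ∎

The next lemma is a general tool of Lindeberg–Feller type, for which we claim no priority. Its direct half is a truncated form of de Jong's theorem [5]. We give a full proof because we need the converse under second moments only.

Let $W=\sum_{i<j}W_{ij}$, where $W_{ij}=W_{ji}=w_{ij}(X_i,X_j)$, $\mathbb E(W_{ij}\mid X_i)=0$ for all $i\neq j$, and $\mathbb EW^2=1$. Put $V_i=\sum_{j\ne i}\mathbb E(W_{ij}^2\mid X_i)$. Let $\mathcal W$ be the self-adjoint operator on $L^2(F)^n$ with blocks $w_{ij}$ and zero diagonal blocks. Note that $\sum_i\mathbb EV_i=\|\mathcal W\|_{HS}^2=2$.

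**Lemma 5.2.** *Suppose that $\max_i\mathbb EV_i\to0$. Then $W\xrightarrow{d}\mathcal N(0,1)$ if and only if, for all $\varepsilon>0$,*
$$\text{(a) }\sum_{i<j}\mathbb EW_{ij}^21\{|W_{ij}|>\varepsilon\}\to0,\quad\text{(b) }\sum_i\mathbb EV_i1\{V_i>\varepsilon\}\to0,\quad\text{(c) }\|\mathcal W\|_{op}\to0.$$

*Proof. Sufficiency.* By [5, Proposition 3.2], a sum of this form with variance tending to one is asymptotically standard normal if the following sums over distinct indices tend to zero:
$$\sum\mathbb EW_{ij}^4,\qquad\sum\mathbb EW_{ij}^2W_{ik}^2,\qquad\sum\mathbb EW_{ij}W_{jk}W_{kl}W_{li}.$$
Choose $\eta\to0$ so slowly that (a) and (b) hold with $\varepsilon=\eta$. Let $\tilde W_{ij}$ be the double centering of $W_{ij}1\{\max(|W_{ij}|,V_i,V_j)\le\eta\}$. Then $\sum\mathbb E(W_{ij}-\tilde W_{ij})^2\to0$. Hence $W-\tilde W\to0$ in $L^2$ and $\|\tilde{\mathcal W}\|_{op}\to0$.

We have $|\tilde W_{ij}|\le4\eta$ and $\tilde V_i\le4\eta$, so the first two sums for $\tilde W$ tend to zero. The third differs from $\operatorname{tr}\tilde{\mathcal W}^4\le2\|\tilde{\mathcal W}\|_{op}^2$ only by the terms of the trace with $i=k$ or $j=l$. These contribute at most $2\sum_i(\mathbb E\tilde V_i)^2\le16\eta$.

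*Necessity.* Let $e_i$ be independent uniform signs, independent of the data, and put $W^e=\sum_{i<j}e_ie_jW_{ij}$. For fixed signs,
$$W^e=2\mathbb E(W\mid X_i:e_i=1)+2\mathbb E(W\mid X_i:e_i=-1)-W.$$
Let $\phi_x(t)=(|t|-x)_+^2$. Since $W$ has a standard normal limit and unit variance, $W^2$ is UI. Convexity and the normal tail bound give
$$\limsup\mathbb E\phi_x(W^e)\le\lim\mathbb E\phi_x(5W)\le50e^{-x^2/50},\qquad x>0.\tag{5.2}$$
Put $Q=\sum_{i<j}W_{ij}^2$. Bonami's inequality [1] gives $\mathbb E_e(W^e)^4\le81Q^2$, so $\mathbb E_e|W^e|\ge\sqrt Q/9$. By Jensen's inequality and (5.2), $Q$ is UI.

*Proof of (a).* It suffices to show that $\max|W_{ij}|\to0$ in probability. Suppose that $\mathbb P(\max|W_{ij}|>\varepsilon)\ge\delta>0$ along a subsequence. For a set $I$ of indices, let $\pi(I)$ be the probability that $|W_{ij}|>\varepsilon$ for some $i,j\in I$.

Assign the indices independently and uniformly to sets $I_1,\dots,I_m$. Then $\mathbb E\pi(I_s)\ge\delta/m^2$. Moving index $i$ changes $\pi(I_s)$ by at most $\mathbb EV_i/\varepsilon^2$, and $\sum_i(\mathbb EV_i)^2\to0$. By the Efron–Stein inequality [7], there is eventually a partition with $\pi(I_s)\ge\delta/(2m^2)$ for all $s$.

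With probability at least $\{\delta/(2m^2)\}^m$, there are therefore $m$ disjoint pairs with $|W_{ij}|>\varepsilon$. Given the data, the event that $e_ie_j=\operatorname{sign}W_{ij}$ on these pairs has probability $2^{-m}$. On it, the conditional mean of $W^e$ is at least $m\varepsilon$. Thus
$$\mathbb E\phi_{m\varepsilon/2}(W^e)\ge\{\delta/(4m^2)\}^m(m\varepsilon/2)^2 .$$
This contradicts (5.2) for a large fixed $m$.

*Proof of (b).* Put $Q_i=\sum_{j\ne i}W_{ij}^2$, a sum of terms that are independent given $X_i$. Split the terms of $Q_i-V_i$ at $|W_{ij}|=\eta$, centering each part given $X_i$. Summed over $i$, the small parts have second moment at most $2\eta^2$. The large parts have total $L^1$ norm $o(1)$ by (a). So $\max_i|Q_i-V_i|\to0$ in probability.

Suppose that $\sum_i\mathbb P(V_i>\varepsilon)\not\to0$. These events are independent, their probabilities tend to zero uniformly, and the sum is at most $2/\varepsilon$. Along a subsequence, their count has a Poisson limit with positive mean. Fix $m>200/\varepsilon$. For some $\eta\to0$ and with probability at least $c>0$, we then have $\max|W_{ij}|\le\eta$ and a set $H$ of $m$ indices with $Q_i>\varepsilon/2$.

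On this event, put $c_j=\sum_{i\in H}e_iW_{ij}$ and $J=\sum_{j\notin H}e_jc_j$. If $e'$ is $e$ with the signs on $H$ reversed, then $J=(W^e-W^{e'})/2$. Hence $\mathbb E_e\phi_x(J)\le\mathbb E_e\phi_x(W^e)$.

The mean of $\sum_{j\notin H}c_j^2$ over the signs is at least $m\varepsilon/2-m^2\eta^2$, which eventually exceeds $100$. So some choice of the signs on $H$ gives $\sum c_j^2\ge100$, while $\max|c_j|\le m\eta$. The Berry–Esseen theorem for the remaining signs yields
$$\liminf\mathbb E\phi_x(W^e)\ge c2^{-m}\,\mathbb P\{|\mathcal N(0,100)|>x+1\}.$$
This contradicts (5.2) for large $x$. Therefore $\max V_i\to0$ in probability, and
$$\sum_i\mathbb EV_i1\{V_i>\varepsilon\}=\sum_i\mathbb EQ_i1\{V_i>\varepsilon\}\le2\mathbb EQ1\{\max V_i>\varepsilon\}\to0 .$$

*Proof of (c).* Suppose that along a subsequence $\mathcal W$ has a unit eigenvector $(f_i)$ whose eigenvalue has modulus at least $\delta>0$. By Cauchy–Schwarz, $f_i(X_i)^2\le V_i/\delta^2$. By (b), there is $\eta\to0$ such that $y_i=f_i(X_i)1\{|f_i(X_i)|\le\eta\}$ satisfies $\sum\mathbb E\{f_i(X_i)-y_i\}^2\to0$.

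Put $N=\sum y_i^2$ and $B=\sum_{i<j}W_{ij}y_iy_j$. Then
$$|\mathbb EB|\ge\delta/2-o(1),\qquad\mathbb EN\le1,\qquad\operatorname{Var}N\le\eta^2,\qquad|B|\le\sqrt Q\,N.$$
It follows that $\mathbb E|B|1\{N>2\}\le2\eta$.

For fixed $t>0$, the variable $L=1\{N\le2\}\prod_i(1+te_iy_i)$ is eventually nonnegative. It satisfies $\mathbb EL\le1$, $\mathbb EL^2\le e^{2t^2}$ and $\mathbb ELW^e=t^2\mathbb EB1\{N\le2\}$. Eventually, then,
$$t^2\delta/3\le\mathbb EL|W^e|\le x+e^{t^2}\{\mathbb E\phi_x(W^e)\}^{1/2}.$$
Taking $x=t^2\delta/6$ with $t$ large contradicts (5.2). ∎

**Lemma 5.3.** *If $Kn_*\to\infty$, then $\mathrm{gCov}_n/\sigma_0\xrightarrow{d}\mathcal N(0,1)$ if and only if $\mathrm L(d)$ holds and $\lambda_1^2=o(K\sigma^2)$.*

*Proof.* By (2.1), we can apply Lemma 5.2 with $W_{ij}=-a_{ij}d(X_i,X_j)/(\sigma\sqrt{A/2})$.

Let $\alpha_k=(n_k-1)^{-1}-(n-1)^{-1}$. For $i$ in class $k$, we have $\sum_ja_{ij}^2=\alpha_k$ and $V_i=2\alpha_k\xi_d(X_i)/(A\sigma^2)$. Always $\alpha_k\le2/n_k$, and $\alpha_k\ge1/(2n_k)$ if $n_k\le n/2$. Hence $A=\sum n_k\alpha_k\asymp K$ and $\max\mathbb EV_i\lesssim1/(Kn_*)\to0$.

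In (a), the pairs inside a class with $n_k\le n/2$ have total variance of order $1/K$. Their threshold for $d^2/\sigma^2$ has order $\varepsilon^2Kn_k^2$. In (b), the same class has weight of order $1/K$, and its threshold for $\xi_d/\sigma^2$ has order $\varepsilon Kn_k$. These are the terms of $\mathrm L(d)$.

A class with $n_k>n/2$, and the set of between-class pairs, each have weight $O(1/K)$ and thresholds of no smaller order. They impose no further condition. Likewise, the largest class contributes the smallest term to each sum in $\mathrm L(d)$. Thus (a) and (b) together are equivalent to $\mathrm L(d)$.

The matrix $(a_{ij})$ has eigenvalue $0$ on constants, $n/(n-1)$ on between-class contrasts, and $-\alpha_k$ on contrasts within class $k$. Since $\mathcal W=(a_{ij})\otimes T/(\sigma\sqrt{A/2})$, we get $\|\mathcal W\|_{op}\asymp\lambda_1/(\sigma\sqrt K)$. ∎

### 5.2 Proof of Theorem 2.1

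Take the origin and $r$ as in Section 2.2. The main point is that, for these choices, double centering loses only a constant factor. By Lemma 5.1, $T\succeq\Pi h_0\Pi$ and $T\succeq\Pi h_1\Pi$.

*The radial part.* Since $r$ is a median, there is a function $f$ with $|f|\le1$, $\mathbb Ef=0$ and $f=\operatorname{sign}(R-r)$ on $\{R\ne r\}$. The sign property of $h_0$ gives
$$\mathbb Eh_0\le\mathbb E|h_0|=\langle f,h_0f\rangle\le\lambda_1 .$$
Now $h_0=h_0^{1/2}\Pi h_0^{1/2}+h_0^{1/2}(I-\Pi)h_0^{1/2}$. The first term has the same nonzero eigenvalues as $\Pi h_0\Pi$. The second has rank at most one and norm $\mathbb Eh_0$. Hence
$$\|h_0\|_\bullet\le2\|T\|_\bullet .$$
By the sign property, the kernels $h_0$ and $|h_0|$ have equal norms. In particular, $\|h_0\|_\bullet\asymp\|g_0\|_\bullet$.

*The angular part.* We have $h_1=[U\otimes\chi(R)]$. Put
$$h_2=[U\otimes\chi(r)]=\frac r{\sqrt2}\langle U,U'\rangle,\qquad h_3=[U\otimes(\chi(R)-\chi(r))].$$
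Then $\|h_2\|_\bullet=r\|S\|_\bullet/\sqrt2$, and Lemma 5.1(3) gives $\|h_3\|_\bullet\le\frac32\|h_0\|_\bullet$. Since $\mathbb EU=0$, we have $h_2=\Pi h_2\Pi$. Applying (5.1) in both directions,
$$\|h_2\|_\bullet\le2\|\Pi h_1\Pi\|_\bullet+3\|h_0\|_\bullet\le8\|T\|_\bullet,\qquad\|h_1\|_\bullet\le2\|h_2\|_\bullet+3\|h_0\|_\bullet .$$
Altogether,
$$\|T\|_\bullet\le\|h\|_\bullet\le\|h_0\|_\bullet+2\|h_1\|_\bullet\le7\|h_0\|_\bullet+4\|h_2\|_\bullet\le46\|T\|_\bullet.\tag{5.3}$$
With Lemma 5.1(2), this proves the assertion about $\sigma$.

*The radial operator norm.* It remains to show that $\|g_0\|_{op}\asymp\beta$. We have
$$g_0\asymp\tilde g(\rho,\rho'):=\frac{\rho\rho'}{r+\rho+\rho'},$$
and $\tilde g$ is nondecreasing in each argument. For $t>r$, this gives $\tilde g\ge\min(\rho,t)\min(\rho',t)/(3t)$. Hence $\|\tilde g\|_{op}\ge\beta/3$.

The upper bound follows Muckenhoupt's proof of the weighted Hardy inequality [15]. Discard the set $\{\rho=0\}$, where the kernel vanishes, and put $w=\max(r,\rho)^{1/2}$. For $t>r$,
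$$\mathbb E\frac{\rho^21\{\rho\le t\}}{w}=\frac12\int_r^\infty\mathbb E[\rho^21\{\rho\le\min(s,t)\}]\,s^{-3/2}ds\le2\beta\sqrt t .$$
For $f\ge0$, use $\tilde g\le\rho\rho'/\max(r,\rho,\rho')$ and then Cauchy–Schwarz:
$$\langle f,\tilde gf\rangle\le\int_r^\infty(\mathbb Ef\rho1\{\rho\le t\})^2\frac{dt}{t^2}\le2\beta\int_r^\infty\mathbb E[f^2w1\{\rho\le t\}]\frac{dt}{t^{3/2}}\le4\beta\,\mathbb Ef^2 .$$
This completes the proof. ∎

### 5.3 Proof of Theorem 2.2

By Lemma 5.3 and Theorem 2.1, it suffices to prove
$$\mathrm L(d)\iff\mathrm L(g).\tag{5.4}$$
The kernels $d$ and $g$ are not comparable pointwise, so we use the positive semidefinite order. Rescale $X$ so that $\sigma=1$. By (5.3), all the kernels below have bounded Hilbert–Schmidt norms.

For a random variable $V\ge0$, let
$$M(V,u)=\sup\{\mathbb EV\zeta:0\le\zeta\le1,\ \mathbb E\zeta\le u\}.$$
This is monotone and subadditive in $V$, and $M(V,cu)\le cM(V,u)$ for $c\ge1$. If $\mathbb EV\le C$, then
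$$\mathbb EV1\{V>\varepsilon/u\}\le(1+C/\varepsilon)M(V,u),\qquad M(V,u)\le\varepsilon+\mathbb EV1\{V>\varepsilon/u\}.$$
Put $u_k=1/(Kn_k^2)$ and $v_k=1/(Kn_k)$. Call a sequence of symmetric kernels $f$ *regular* if $\|f\|_{HS}=O(1)$ and
$$K^{-1}\sum_k\{M(f^2,u_k)+M(\xi_f,v_k)\}\to0.$$
The two inequalities above show that $\mathrm L(d)$ and $\mathrm L(g)$ mean, respectively, that $d$ and $g$ are regular.

Regularity is preserved by linear combinations and by pointwise domination. Bounded constants are regular because $\max v_k\to0$. Since $u_k\le v_k$, a kernel $b(x)+b(y)$ with $\mathbb Eb^2=O(1)$ is regular whenever
$$K^{-1}\sum_kM(b^2,v_k)\to0.\tag{5.5}$$
Below, $\zeta=\zeta(X)\in[0,1]$, $\zeta'=\zeta(X')$, and $J$ denotes multiplication by $\sqrt\zeta$.

*Step 1: $d$ is regular if and only if $h$ is.* Write $h=-d+b(x)+b(y)+\mathbb Eh$, where $b=\Pi h\mathbf 1$. It suffices to prove (5.5) under either assumption. If $h$ is regular, use $b^2\le2\xi_h+2(\mathbb Eh)^2$. If $d$ is regular, use
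$$\mathbb Eb^2\zeta=\|J\Pi h^{1/2}h^{1/2}\mathbf 1\|_{L^2}^2\le\|JTJ\|_{op}\,\mathbb Eh\lesssim(\mathbb E\xi_d\zeta)^{1/2}.$$
This gives $M(b^2,v)\lesssim M(\xi_d,v)^{1/2}$, and (5.5) follows by concavity of the square root.

*Step 2: $h$ is regular if and only if $g$ is.* One direction follows from $|h|\lesssim g$. Suppose now that $h$ is regular. Since $0\preceq Jh_0J\preceq JhJ$,
$$\mathbb Eh_0^2\zeta=\operatorname{tr}(h_0^{1/2}J^2h_0^{1/2}h_0)\le\|Jh_0J\|_{HS}\|h_0\|_{HS}\lesssim(\mathbb Eh^2\zeta\zeta')^{1/2}.\tag{5.6}$$
In particular, $M(\xi_{h_0},v)\lesssim M(\xi_h,v)^{1/2}$.

Given $u\in(0,1)$, choose $t$ and $\zeta$ such that $\mathbb E\zeta=\sqrt u$, $\zeta=1$ on $\{\rho>t\}$ and $\zeta=0$ on $\{\rho<t\}$. Any $\vartheta\in[0,1]$ satisfies $\vartheta\le\zeta+\zeta'+\vartheta(1-\zeta)(1-\zeta')$. If $\mathbb E\vartheta\le u$, monotonicity of $\tilde g$ gives
$$\mathbb E\tilde g^2\vartheta\le2\mathbb E\tilde g^2\zeta+u\,\tilde g(t,t)^2\le2\mathbb E\tilde g^2\zeta+\mathbb E\tilde g^2\zeta\zeta'\le3\mathbb E\tilde g^2\zeta .$$
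Since $\tilde g\asymp|h_0|$ and $\mathbb E\zeta\zeta'=u$, inequality (5.6) yields $M(h_0^2,u)\lesssim M(h^2,u)^{1/2}$.

Thus $h_0$ is regular. So is $h_a=h-h_0$, and so is $g\asymp|h_0|+|h_a|$. This proves (5.4). ∎

### 5.4 Proof of Theorem 2.3

If $g^2/D^2$ is UI, then so is $\xi_g/D^2$, and G1–G2 hold whenever $n_*\to\infty$. If it is not UI, G1 fails for class sizes that grow slowly enough. We must therefore show that conditions 1–3 are equivalent to
$$g^2/D^2\text{ is UI},\qquad\Lambda=o(D).\tag{5.7}$$
We use the bound
$$g_0(x,y)^2\le g_0(x,x)g_0(y,y),\qquad g_0(x,x)\le\min(\rho^2/r,\rho),\tag{5.8}$$
where the minimum is read as $\rho$ if $r=0$.

Assume (5.7). If $\beta=0$, then $g_0=0$. Otherwise put $t=\max(r,\sqrt{\beta D})$. Then $\mathbb P(\rho>t)\le\beta/t\to0$. By uniform integrability, the part of $g_0$ on $\{\max(\rho,\rho')>t\}$ has norm $o(D)$. By (5.8), the remaining part has norm at most
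$$\mathbb Eg_0(X,X)1\{\rho\le t\}\le\beta+\sqrt{\beta D}=o(D).$$
Theorem 2.1 now gives condition 3.

It remains to compare the other conditions when condition 3 holds. In that case $D\asymp r\|S\|_{HS}$ and $\beta\lesssim\|g_0\|_{HS}=o(D)$. So $\Lambda=o(D)$ is equivalent to condition 1. Expanding the Gram kernel $h_1$ and applying Hölder's inequality for Schatten norms to the cross terms gives
$$\|h_1-h_2\|_{HS}\le2(\|h_2\|_{HS}\|h_3\|_{HS})^{1/2}+\|h_3\|_{HS}=o(D).$$
Since $g\asymp|h_0|+|h_1|$, uniform integrability of $g^2/D^2$ is equivalent to condition 2. ∎

### 5.5 Proof of Theorem 2.4

Take $\sigma=1$ and write $d_{ij}=d(X_i,X_j)$. U-centering is the orthogonal projection of arrays indexed by pairs onto the complement of the arrays $(c_i+c_j)$; see [20]. Its rank is $n(n-3)/2$. The $d_{ij}$ differ from the distances by such an array, and they are uncorrelated with mean zero and variance one. Hence $\mathbb E\mathcal V_n^2=1$, and
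$$\frac{2}{n(n-3)}\sum_{i<j}d_{ij}^2-\mathcal V_n^2$$
is nonnegative with mean $2/(n-3)$. It suffices to show that the average of the $d_{ij}^2$ tends to one in probability.

At least half of the classes have $n_k\le2n/K$. For these, $Kn_k\le2n$ and $Kn_k^2\le2n^2$. By (5.4), for every $\varepsilon>0$,
$$\mathbb Ed^21\{d^2>\varepsilon n^2\}\to0,\qquad\mathbb E\xi_d1\{\xi_d>\varepsilon n\}\to0 .$$
Delete the terms with $d_{ij}^2>\varepsilon n^2$ or $\max\{\xi_d(X_i),\xi_d(X_j)\}>\varepsilon n$. This changes the average by $o(1)$ in $L^1$. By the Hoeffding decomposition, the remaining U-statistic has variance at most
$$\frac4n\,\varepsilon n+\frac{2}{n(n-1)}\,\varepsilon n^2\le8\varepsilon .$$
Since $\varepsilon$ is arbitrary, $\mathcal V_n^2\to1$ in probability. Theorem 2.2 and Slutsky's theorem finish the proof. ∎

### 5.6 Proof of Theorem 3.1

Here we apply Lemma 5.1 with the origin at the mean and $r=(\operatorname{tr}\Sigma)^{1/2}$. Let $s_1\ge s_2\ge\cdots$ be the positive eigenvalues of $\Sigma$, and let $f_j$ be the corresponding standardized principal components. Put $\gamma=\|\Sigma\|_{op}/\|\Sigma\|_{HS}$. We shall verify two properties.

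- **(H1)** The variables $f_j^2$, $\langle X,X'\rangle^2/\|\Sigma\|_{HS}^2$ and $\rho^2/\|\Sigma\|_{HS}$ form a UI family.
- **(H2)** $\mathbb E\rho^2=o(\|\Sigma\|_{HS})$ along any subsequence on which $\gamma\to0$.

*These properties imply the theorem.* Since $\mathbb P(R>cr)\le c^{-2}$, (H1) gives a constant $c$ with $\mathbb Ef_j^21\{R\le cr\}\ge1/2$ for all $j$. Therefore
$$\langle f_j,Tf_j\rangle\ge\langle f_j,h_1f_j\rangle\ge s_j\int_0^\infty(\mathbb Ef_j^2e^{-uR^2})^2\frac{du}{\sqrt{\pi u}}\ge\frac{s_j}{4\sqrt2\,cr}.$$
For an upper bound, write
$$U\otimes\chi(R)=(X/r)\otimes\chi(r)+U\otimes\{\chi(R)-(R/r)\chi(r)\}.$$
By Lemma 5.1, the last term has squared norm $\lesssim\rho^2/r$, and $|h_0|\lesssim\rho\rho'/r$. Using (5.1) and the orthonormality of the $f_j$, we obtain
$$\|\Sigma\|_\bullet/r\lesssim\|T\|_\bullet\lesssim(\|\Sigma\|_\bullet+\mathbb E\rho^2)/r.\tag{5.9}$$

By (H1), $\sigma\asymp\|\Sigma\|_{HS}/r$. Also $|h|\lesssim(|\langle X,X'\rangle|+\rho\rho')/r$, so $h^2/\sigma^2$ is UI. By conditional Jensen, $d^2/\sigma^2$ and $\xi_d/\sigma^2$ are UI. Thus $\mathrm L(d)$ holds.

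By (5.9) and (H2), $\lambda_1/\sigma$ and $\gamma$ tend to zero along the same subsequences. Both are at most one. Passing to subsequences on which $K$ is constant or diverges shows that $\lambda_1^2=o(K\sigma^2)$ is equivalent to $\gamma^2=o(K)$. Lemma 5.3, (5.4) and Theorem 2.4 now give the result.

*Verification for Example 1.* Consider linear forms and off-diagonal quadratic forms in independent copies of $Z$, with squared coefficients summing to at most one. Their squares form a UI family. Indeed, centered truncation of the variables changes each form by a uniformly small amount in $L^2$, and the truncated forms have uniformly bounded fourth moments. This handles the first two variables in (H1).

Let $B=\Gamma^\top\Gamma$, which has the same nonzero eigenvalues as $\Sigma$. Put $\psi(y)=\min(y^2/r^2,|y|)$, so that $\rho^2\le\psi(R^2-r^2)$. Fix $L>0$ and write $R^2-r^2=y_1+y_2+y_3$. Here $y_1=\sum_{j\ne l}B_{jl}Z_jZ_l$, while $y_2$ and $y_3$ are the centered versions of
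$$\sum_jB_{jj}Z_j^21\{|Z_j|\le L\}\quad\text{and}\quad\sum_jB_{jj}Z_j^21\{|Z_j|>L\}.$$
Since $\|\Sigma\|_{HS}^2\le r^2\|\Sigma\|_{op}$,
$$\frac{\rho^2}{\|\Sigma\|_{HS}}\lesssim\gamma\,\frac{y_1^2+y_2^2}{\|\Sigma\|_{HS}^2}+\frac{\psi(y_3)}{\|\Sigma\|_{HS}}.\tag{5.10}$$
For fixed $L$, the fraction multiplying $\gamma$ is UI.

Let $\theta_L=\sup_{t\ge L}t^3\mathbb P(|Z|>t)$ and $\tilde Z=|Z|1\{|Z|>L\}$. Then $\mathbb P(\tilde Z>t)\le\theta_Lt^{-3}$ for all $t>0$. Integrating gives $\mathbb E\min\{(\tilde Z/s)^4,(\tilde Z/s)^2\}\le6\theta_Ls^{-3}$.

Split the summands of $y_3$ at $B_{jj}Z_j^2=r^2$. Bound the centered small part in $L^2$ and the centered large part in $L^1$. This yields
$$\mathbb E\psi(y_3)\lesssim\sum_j\mathbb E\psi(B_{jj}\tilde Z^2)\le\frac{6\theta_L}r\sum_jB_{jj}^{3/2}\le6\theta_L\|\Sigma\|_{HS},$$
where the last step uses Cauchy–Schwarz and $\sum_jB_{jj}=r^2$. As $\theta_L\to0$ when $L\to\infty$, (5.10) proves the rest of (H1), and also (H2).

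*Verification for Example 2.* We use two published results. First, polynomials of degree at most two in a log-concave vector have $L^4$ norm at most an absolute constant times their $L^2$ norm [2]. Second, an isotropic log-concave vector in $\mathbb R^j$ has Poincaré constant $\lesssim\log(2j)$, by Klartag [14]. Its squared norm therefore has variance $\lesssim j\log(2j)\lesssim j^{6/5}$.

The first result handles the first two variables in (H1). Since $\rho\le|R^2-r^2|/r$, it also gives $(\mathbb E\rho^4)^{1/2}\lesssim\operatorname{Var}(R^2)/r^2$.

Extend the $s_j$ by zero and write $R^2=\sum_j(s_j-s_{j+1})(f_1^2+\dots+f_j^2)$. Each vector $(f_1,\dots,f_j)$ is isotropic and log-concave [16]. Minkowski's inequality, summation by parts and Hölder's inequality give
$$\sqrt{\operatorname{Var}(R^2)}\lesssim\sum_j(s_j-s_{j+1})j^{3/5}\le\sum_js_jj^{-2/5}\lesssim\Big(\sum_js_j^{3/2}\Big)^{2/3}\le r\Big(\sum_js_j^3\Big)^{1/6}.$$
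Hence $(\mathbb E\rho^4)^{1/2}\lesssim\gamma^{1/3}\|\Sigma\|_{HS}$. This proves (H1) and (H2). ∎

### 5.7 Proof of Theorem 3.2

Let $Z_1,\dots,Z_p$ be the coordinates and put $\theta(t)=t^3\mathbb P(|Z_1|>t)$. Note that $\theta(t)\le t$. We construct dimensions along which $\lambda_1/\sigma$ stays away from zero. Lemma 5.3 then gives the first assertion. The second follows from Theorem 2.4, since G1–G2 hold by dominated convergence when $n_*$ grows fast enough.

*An upper bound for $\sigma$.* Put $s=\sqrt p$ and $R_0^2=\sum_jZ_j^21\{|Z_j|\le s\}$. Apply Lemma 5.1 with the origin at zero and $r^2=\mathbb ER_0^2$. For large $p$ we have $r\asymp s$.

On $\{R^2\ge p/4\}$ we have $h_1^2\le4\langle X,X'\rangle^2/p$, and elsewhere $h_1^2\le p/4$. Chebyshev's inequality for $\sum_j\min(Z_j^2,L)$, with $L$ large and fixed, gives $\mathbb P(R^2<p/4)\lesssim1/p$. Thus $\|h_1\|_{HS}\lesssim1$.

By (5.8), $\|h_0\|_{HS}\lesssim\mathbb E\min(\rho^2/r,\rho)$. Moreover,
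$$\rho\le|R_0^2-r^2|/r+\sum_j|Z_j|1\{|Z_j|>s\}.$$
Using $\min\{(a+b)^2/r,a+b\}\le4a^2/r+2b$ for $a,b\ge0$, we conclude that
$$\sigma\lesssim1+\mathbb E\min(Z_1^4/s,s^2|Z_1|)=1+4\int_0^1\theta(sy)\,dy+\int_1^\infty\theta(sy)\frac{dy}{y^3}.\tag{5.11}$$

*Choice of dimensions.* We use the device of Pólya peaks [6]. Choose $t_l\to\infty$ with $\theta(t_l)\ge\delta>0$, and let $w(y)=\min(y^{1/2},y^{-3/2})$. Pick $x_l$ at which the bounded function $t\mapsto\theta(t)w(t/t_l)$ is at least half of its supremum.

Then $\theta(x_l)\ge\delta/2$. Also $x_l^{3/2}t_l^{-1/2}\ge\delta/2$, so $x_l\to\infty$. Since $w(yz)\ge w(y)w(z)$,
$$\theta(t)\le2\theta(x_l)/w(t/x_l)\qquad\text{for all }t>0 .$$
For $p=\lfloor x_l^2/36\rfloor$, inequality (5.11) therefore gives $\sigma\lesssim\theta(x_l)$.

*A lower bound for $\lambda_1$.* Now let $m$ be the spatial median, and take $r$ and $\rho$ as in Section 2.2. Since $\mathbb E\|X-m\|\le\sqrt p$, we have $\|m\|\le\sqrt p$ and $r\le2\sqrt p$. If some $|Z_j|>x_l$, then $\rho>x_l/2>r$. Because $p\,\mathbb P(|Z_1|>x_l)\le1$, Theorem 2.1 gives
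$$\lambda_1\gtrsim\beta\ge\frac{x_l}2\,\mathbb P(\max_j|Z_j|>x_l)\ge\frac{x_l}4\,p\,\mathbb P(|Z_1|>x_l)\gtrsim\theta(x_l).$$
Thus $\lambda_1\gtrsim\sigma$ along these dimensions. ∎

### 5.8 Proof of Theorem 3.3

Let $F_n$ be $F$ conditioned on $\|X\|\le n\log n$. The total variation distance between samples of size $n$ from $F$ and from $F_n$ is $O(1/\log n)$. By Theorem 2.4, it suffices to check G1–G3 for $F_n$.

If a distribution gives mass at least $3/4$ to $\{\|x\|\le L\}$, then $\mathbb E(\|X-m\|-\|X\|)>0$ for $\|m\|>3L$. The spatial medians of the $F_n$ are therefore bounded, and so are the median radii. Under $F_n$, it follows that $\mathbb P(R>t)\lesssim1/t$ for all $t>0$, and that $\mathbb P(R>t)\gtrsim1/t$ for $C\le t\le n$.

The upper tail bound gives $\Lambda=O(1)$. When both radii exceed $2r$, we have $g\gtrsim\min(R,R')$. Hence
$$D^2\gtrsim\int_C^nt\,\mathbb P(R>t)^2\,dt\gtrsim\log n,$$
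which proves G3.

Finally, $g\lesssim1+\min(R,R')$, so $\xi_g\lesssim1+R$. For large $n$, each event in G1 and G2 therefore forces $R>n$. The corresponding expectations are at most
$$\mathbb E\xi_g1\{R>n\}\lesssim\mathbb E(1+R)1\{R>n\}\lesssim\log\log n=o(D^2).$$
This proves G1 and G2. ∎
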